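# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: THE NUMBER OF LAGRANGE MULTIPLIERS NEEDED IN SECOND-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov proved that, at a strongly stationary point of a mathematical program with vanishing constraints (MPVC), the special second-order sufficient condition is equivalent to the classical one, provided that multipliers may depend on the critical direction. They conjectured that the version with one multiplier for all directions is false, even under MPVC-LICQ. We prove this conjecture and find the sharp quantitative form of the equivalence. Let $k$ be the number of degenerate biactive constraints. If the special condition needs $r$ multipliers, then the classical condition needs between $r$ and $r+k$, and every such value occurs. Under MPVC-LICQ, we give $k+1$ explicit Lagrange multipliers that serve in both the necessary and the sufficient classical condition, with no loss in the coercivity constant. For every constraint system satisfying MPVC-LICQ at a strongly stationary point, all $k+1$ are needed for an open set of Hessians of the objective function, unless $k=1$ and at most one other inequality constraint is degenerate. In that case one multiplier is enough.

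**Key words:** mathematical program with vanishing constraints, second-order conditions, universal multiplier, critical cone, copositivity.

**AMS subject classifications.** 90C30, 90C33, 90C46

## 1 Introduction

This paper concerns the *mathematical program with vanishing constraints* (MPVC)

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\ i=1,\dots,m,\end{array}\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ are twice continuously differentiable. The model was introduced in [1], with applications to topology design. An ordinary constraint $H_i(x)\ge0$ is included by taking $G_i\equiv-1$.

Second-order conditions for (1.1) can be written in two ways. The *classical* conditions treat it as an ordinary nonlinear program, and involve the Lagrange multipliers and a convex critical cone $C$. The *special* conditions, due to Hoheisel and Kanzow [9], involve MPVC-multipliers and a smaller, generally nonconvex cone $C_2$. They were studied further in [12, 13], and conditions of this type are now available for general disjunctive programs [4, 7, 14].

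Izmailov and Solodov [13, Theorem 3.4] showed that the two sufficient conditions are equivalent at strongly stationary points. In their theorem the multiplier may change with the direction, and the number of multipliers involved is not estimated. This number matters, since the usual local theory of primal-dual methods asks for a *universal* multiplier, valid in all critical directions. For programs with complementarity constraints, a universal special multiplier yields a universal Lagrange multiplier [11, Proposition 2]. At the end of [13, Section 3] it is conjectured that this implication fails for MPVC, even under the MPVC linear independence constraint qualification (MPVC-LICQ). We know of no earlier proof of the conjecture. The following model example provides one; the notation is recalled in Section 2.

**Example 1.1** Let $n=4$, $m=2$, $G(x)=(x_1,x_2)$, $H(x)=(x_3,x_4)$, and

$$f(x)=(x_1-x_4)^2+(x_2-x_3)^2+\tfrac18(x_3^2+x_4^2)-2x_3x_4 .$$

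Take a feasible $x\neq0$. If $x_3x_4=0$, then $f(x)$ is a sum of squares that do not all vanish. Otherwise $x_3,x_4>0$ and $x_1,x_2\le0$, so that $f(x)\ge(x_3-x_4)^2+(x_3^2+x_4^2)/8>0$. Hence $\bar x=0$ is the unique solution.

MPVC-LICQ holds at $\bar x$, the only MPVC-multiplier is zero, and $C_2$ is the feasible set. Thus the special sufficient condition holds with a universal multiplier.

The Lagrange multipliers are given by $\lambda^H=0$, $\lambda^{GH}\in\mathbf R^2_+$, and $C=\{\xi\mid \xi_3\ge0,\ \xi_4\ge0\}$. On the critical directions $(-1,2,2,0)$, $(2,-1,0,2)$ and $(1,1,2,2)$, the Hessian of the Lagrangian takes the values

$$3-4\lambda_1^{GH},\qquad 3-4\lambda_2^{GH},\qquad -10+4\lambda_1^{GH}+4\lambda_2^{GH}.$$

Their sum is $-4$. So no Lagrange multiplier makes the Hessian even nonnegative on $C$.

The question is therefore how many multipliers are needed. Fix a strongly stationary point. Let $N$ and $N_2$ be the least numbers of multipliers with which the classical and the special sufficient condition, respectively, can be verified. Let $k$ be the number of *degenerate biactive* indices, that is, those $i$ for which $G_i$ and $H_i$ vanish at the point and the $H_i$-component of every MPVC-multiplier is zero. The equivalence in [13] says that $N$ is finite if and only if $N_2$ is. We prove the following.

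- Without any constraint qualification, $N_2\le N\le N_2+k$ (Theorem 3.1). All triples of integers $N_2\geq1$, $N$, $k\geq0$ allowed by these inequalities occur (Theorem 4.2).
- Under MPVC-LICQ, $k+1$ explicit Lagrange multipliers reproduce on $C$ any nonnegative coercivity constant that the special Hessian has on $C_2$ (Theorem 3.2). In particular, they give a necessary optimality condition. Under the weaker piecewise Mangasarian–Fromovitz constraint qualification (piecewise MFCQ), no finite set of multipliers need do so (Example 3.1).
- Under MPVC-LICQ, with the constraints and the gradient of the objective fixed, the largest finite value of $N$ is exactly $k+1$. The only exception is the case of $k=1$ and at most one other degenerate inequality constraint, when this value is $1$ (Proposition 3.1 and Theorem 4.1).

In general nonlinear programming, universal multipliers may fail to exist even under MFCQ and quadratic growth [2]. Conditions for their existence, based on Yuan's lemma, are given in [3, 8, 15]. These assume MFCQ, which (1.1) violates whenever there is a biactive index [1].

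Section 2 recalls the relation between the two kinds of multipliers. Section 3 contains the upper bounds, and Section 4 shows that they are attained.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e^i$ are the coordinate vectors, $\mathbf 1$ is the vector of ones, and $\sigma(y)=\langle\mathbf 1,y\rangle$. The componentwise product is denoted by $y\circ z$, and $y_\pm=\max\{0,\pm y\}$ componentwise.

## 2 Multipliers and Critical Cones

Let $\bar x$ be feasible in (1.1). As in [1, 13], let $I_+$ and $I_0$ consist of the indices with $H_i(\bar x)>0$ and $H_i(\bar x)=0$, respectively. These sets are split into $I_{+0},I_{+-}$ and $I_{0+},I_{00},I_{0-}$, where the second subscript is the sign of $G_i(\bar x)$. For $\xi\in\mathbf R^n$ put

$$g_i(\xi)=\langle G_i'(\bar x),\xi\rangle,\qquad h_i(\xi)=\langle H_i'(\bar x),\xi\rangle .$$

The Lagrangian and the MPVC-Lagrangian are

$$L(x,\lambda)=f(x)-\langle\lambda^H,H(x)\rangle+\langle\lambda^{GH},G(x)\circ H(x)\rangle,$$

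$$\mathcal L(x,\mu)=f(x)-\langle\mu^H,H(x)\rangle+\langle\mu^G,G(x)\rangle .$$

The set $\Lambda$ of *Lagrange multipliers* consists of those $\lambda=(\lambda^H,\lambda^{GH})$ for which

$$\frac{\partial L}{\partial x}(\bar x,\lambda)=0,\qquad\lambda\ge0,\qquad\lambda^H_{I_+}=0,\qquad\lambda^{GH}_{I_{+-}}=0 .$$

The set $\mathcal M$ of *MPVC-multipliers* consists of those $\mu=(\mu^H,\mu^G)$ for which

$$\frac{\partial\mathcal L}{\partial x}(\bar x,\mu)=0,\qquad\mu^H_{I_+}=0,\qquad\mu^H_{I_{00}\cup I_{0-}}\ge0,\qquad\mu^G_{I_{+0}}\ge0,\qquad\mu^G_{I_{+-}\cup I_0}=0 .$$

The point $\bar x$ is *strongly stationary* if $\mathcal M\ne\emptyset$. We abbreviate

$$Q_\lambda(\xi)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)[\xi,\xi],\qquad q_\mu(\xi)=\frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\mu)[\xi,\xi].$$

The two critical cones are

$$C=\{\xi\mid h_{I_{0+}}(\xi)=0,\ h_{I_{00}\cup I_{0-}}(\xi)\ge0,\ g_{I_{+0}}(\xi)\le0,\ \langle f'(\bar x),\xi\rangle\le0\},$$

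$$C_2=\{\xi\in C\mid g_i(\xi)h_i(\xi)\le0,\ i\in I_{00}\}.$$

For a strongly stationary $\bar x$, the set of degenerate biactive indices and its cardinality are

$$K=\{i\in I_{00}\mid\mu_i^H=0\ \ \forall\,\mu\in\mathcal M\},\qquad k=|K| .$$

The next lemma is a consequence of [13, Proposition 2.1]. We include a proof of the form that we need.

**Lemma 2.1** *Let $\bar x$ be strongly stationary. Then*

$$C_2=\{\xi\in C\mid g_i(\xi)h_i(\xi)\le0,\ i\in K\}.\tag{2.1}$$

*For each $\lambda\in\Lambda$ there exist $\mu\in\mathcal M$ and $\nu\in\mathbf R^K_+$ such that*

$$Q_\lambda(\xi)=q_\mu(\xi)+2\sum_{i\in K}\nu_ig_i(\xi)h_i(\xi)\quad\forall\,\xi\in C.\tag{2.2}$$

*Conversely, for each $\mu\in\mathcal M$ and $\nu\in\mathbf R_+^K$ there exists $\lambda=\lambda(\mu,\nu)\in\Lambda$ satisfying* (2.2).

**Proof.** For $\mu\in\mathcal M$ and $\xi\in C$,

$$0\ge\langle f'(\bar x),\xi\rangle=\sum_{i\in I_{00}\cup I_{0-}}\mu_i^Hh_i(\xi)-\sum_{i\in I_{+0}}\mu_i^Gg_i(\xi).$$

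Every term on the right is nonnegative, and so

$$\mu_i^Hh_i(\xi)=0,\ i\in I_{00}\cup I_{0-},\qquad\mu_i^Gg_i(\xi)=0,\ i\in I_{+0}.\tag{2.3}$$

In particular, $h_i$ vanishes on $C$ for $i\in I_{00}\setminus K$. This gives (2.1).

Given $\lambda\in\Lambda$, set $\nu=\lambda^{GH}_K$ and

$$\mu^H=\lambda^H-\lambda^{GH}\circ G(\bar x),\qquad\mu^G=\lambda^{GH}\circ H(\bar x).\tag{2.4}$$

By the product rule, $\mu\in\mathcal M$ and $Q_\lambda=q_\mu+2\sum_{i=1}^m\lambda_i^{GH}g_ih_i$. We check that the terms with $i\notin K$ vanish on $C$. For $i\in I_{+-}$ we have $\lambda_i^{GH}=0$, and for $i\in I_{0+}\cup(I_{00}\setminus K)$ we have $h_i=0$ on $C$. If $\lambda_i^{GH}>0$, then $\mu_i^G>0$ when $i\in I_{+0}$ and $\mu_i^H>0$ when $i\in I_{0-}$, so (2.3) applies. Hence (2.2) holds.

Given $\mu$ and $\nu$, define $\lambda^H=(\mu^H)_+$ and

$$\lambda_i^{GH}=\frac{\mu_i^G}{H_i(\bar x)},\ i\in I_{+0},\qquad\lambda_i^{GH}=\frac{(\mu_i^H)_-}{G_i(\bar x)},\ i\in I_{0+},\qquad\lambda_K^{GH}=\nu,$$

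with all other components of $\lambda^{GH}$ zero. Then (2.4) holds, $\lambda\in\Lambda$, and the previous paragraph applies. ■

*MPVC-LICQ* means that the linear forms

$$h_i,\ i\in I_0,\qquad g_i,\ i\in I_{+0}\cup I_{00},\tag{2.5}$$

are linearly independent. *Piecewise MFCQ* is weaker. It asks that, for every partition $(I_1,I_2)$ of $I_{00}$, MFCQ hold at $\bar x$ for the system $H_{I_{0+}\cup I_2}(x)=0$, $H_{I_1\cup I_{0-}}(x)\ge0$, $G_{I_{+0}\cup I_1}(x)\le0$.

At a strongly stationary point satisfying MPVC-LICQ, $\mathcal M$ is a singleton $\{\bar\mu\}$, and we write $q=q_{\bar\mu}$. Let $s_1,\dots,s_\ell$ be a list of the forms

$$h_i\ \ (i\in I_{0-},\ \bar\mu_i^H=0),\qquad -g_i\ \ (i\in I_{+0},\ \bar\mu_i^G=0).$$

Thus $\ell$ counts the degenerate inequality constraints that are not biactive. Let $S$ be the subspace on which the following forms vanish: $h_i$ for $i\in I_{0+}$; $h_i$ for $i\in I_{00}\cup I_{0-}$ with $\bar\mu_i^H>0$; and $g_i$ for $i\in I_{+0}$ with $\bar\mu_i^G>0$. By (2.3), and since $f'(\bar x)$ is orthogonal to $S$,

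$$C=\{\xi\in S\mid h_K(\xi)\ge0,\ s_1(\xi)\ge0,\dots,s_\ell(\xi)\ge0\}.\tag{2.6}$$

Moreover, the forms $g_i,h_i$ ($i\in K$) and $s_1,\dots,s_\ell$ are linearly independent on $S$.

## 3 Second-Order Conditions with Finitely Many Multipliers

The classical and the special second-order sufficient conditions read, respectively,

$$\forall\,\xi\in C\setminus\{0\}\ \ \exists\,\lambda\in\Lambda\text{ such that }Q_\lambda(\xi)>0,\tag{3.1}$$

$$\forall\,\xi\in C_2\setminus\{0\}\ \ \exists\,\mu\in\mathcal M\text{ such that }q_\mu(\xi)>0.\tag{3.2}$$

Each implies quadratic growth at a strongly stationary point [13, Theorems 3.3, 3.4].

**Definition 3.1** The number $N$ is the least cardinality of a nonempty finite subset of $\Lambda$ that can replace $\Lambda$ in (3.1). The number $N_2$ is defined in the same way for $\mathcal M$ and (3.2). If there is no such subset, the number is $\infty$.

By compactness of the unit sphere, (3.1) is equivalent to $N<\infty$, and (3.2) is equivalent to $N_2<\infty$. The first theorem therefore contains the equivalence of (3.1) and (3.2). Its proof uses the device of increasing a single component $\lambda_i^{GH}$, taken from the proof of [13, Theorem 3.4], uniformly over the directions.

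**Theorem 3.1** *At every strongly stationary point of problem* (1.1),

$$N_2\le N\le N_2+k .$$

**Proof.** By Lemma 2.1, for each $\lambda\in\Lambda$ there is $\mu\in\mathcal M$ with $Q_\lambda\le q_\mu$ on $C_2$. This proves the first inequality.

Suppose that $\mu^1,\dots,\mu^r$ suffice in (3.2), and consider the compact set

$$Z=\{\xi\in C\mid\|\xi\|=1,\ q_{\mu^j}(\xi)\le0,\ j=1,\dots,r\}.$$

The multipliers $\lambda(\mu^j,0)$, $j=1,\dots,r$, serve all unit vectors in $C\setminus Z$. If $Z=\emptyset$, we are done. Otherwise, as $Z\cap C_2=\emptyset$, relation (2.1) and compactness give $\delta>0$ such that $\max_{i\in K}g_ih_i\ge\delta$ on $Z$. Choose $c>0$ with $2c\delta>\max_Z(-q_{\mu^1})$. By (2.2), every $\xi\in Z$ is served by one of the $k$ multipliers $\lambda(\mu^1,ce^i)$, $i\in K$. ■

This argument gives no value for $c$, and it does not apply to necessary conditions, where the inequalities are not strict. Under MPVC-LICQ both difficulties can be overcome.

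For $i\in K$, choose $u^i,v^i\in\mathbf R^n$ such that $g_i(u^i)=1$, $h_i(v^i)=1$, and all the other forms in (2.5) vanish at the respective vector. These vectors belong to $C_2$. Let $q[\cdot,\cdot]$ be the symmetric bilinear form of $q$, and set

$$c_i=\Big(\sqrt{q(u^i)_+\,q(v^i)_+}-q[u^i,v^i]\Big)_+,\qquad \Lambda^*=\{\lambda(\bar\mu,0)\}\cup\{\lambda(\bar\mu,kc_ie^i)\mid i\in K\}.\tag{3.3}$$

Thus $|\Lambda^*|\le k+1$. The geometric mean in (3.3) is borrowed from the solution of the copositive completion problem by Hogben, Johnson and Reams [10].

**Theorem 3.2** *Let $\bar x$ be a strongly stationary point of problem* (1.1) *satisfying MPVC-LICQ.*

*Then for every $\gamma\ge0$ the following are equivalent:*

(a) $q(\xi)\ge\gamma\|\xi\|^2$ *for all $\xi\in C_2$;*

(b) $\max_{\lambda\in\Lambda^*}Q_\lambda(\xi)\ge\gamma\|\xi\|^2$ *for all $\xi\in C$;*

(c) $\sup_{\lambda\in\Lambda}Q_\lambda(\xi)\ge\gamma\|\xi\|^2$ *for all $\xi\in C$.*

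**Proof.** Clearly (b) implies (c). Since $Q_\lambda\le q$ on $C_2$ for all $\lambda\in\Lambda$, (c) implies (a).

Assume (a). If $k=0$, then $C=C_2$ and $Q_\lambda=q$ on $C$, so let $k\ge1$. Fix $\varepsilon>0$ and define

$$F(\xi)=q(\xi)-\gamma\|\xi\|^2+2\sum_{i\in K}(c_i+\varepsilon)\big(g_i(\xi)h_i(\xi)\big)_+ .$$

We claim that $F\ge0$ on $C$. By (a), this holds on $C_2$.

Take $\xi\in C$ and $i\in K$ with $g_i(\xi)h_i(\xi)>0$. Then both factors are positive. By (a), $q(u^i)\ge0$ and $q(v^i)\ge0$, and hence

$$\inf_{\alpha>0}\big(\alpha q(u^i)+\alpha^{-1}q(v^i)\big)=2\sqrt{q(u^i)q(v^i)}<2\big(q[u^i,v^i]+c_i+\varepsilon\big).$$

So there is $\alpha>0$ such that $\omega=\alpha u^i-v^i$ satisfies

$$q(\omega)-2\alpha(c_i+\varepsilon)<0 .\tag{3.4}$$

Consider the segment of points $\xi+t\omega$ with $-g_i(\xi)/\alpha\le t\le h_i(\xi)$. Along it, $g_i$ and $h_i$ are nonnegative and the other forms in (2.5) are constant. By (2.6), the segment lies in $C$. On it, $F$ is a quadratic polynomial in $t$ with leading coefficient

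$$q(\omega)-\gamma\|\omega\|^2-2\alpha(c_i+\varepsilon),$$

which is negative by (3.4). Therefore, at one of the endpoints, the value of $F$ is at most $F(\xi)$. At both endpoints $g_ih_i=0$, and the products $g_jh_j$, $j\in K\setminus\{i\}$, are unchanged. After at most $k$ such steps we reach $C_2$ without having increased $F$. This proves the claim.

Letting $\varepsilon\to0$, we obtain for $\xi\in C$ that

$$\gamma\|\xi\|^2\le q(\xi)+2\sum_{i\in K}c_i\big(g_i(\xi)h_i(\xi)\big)_+\le q(\xi)+\max\Big\{0,\ \max_{i\in K}2kc_ig_i(\xi)h_i(\xi)\Big\}.$$

By (2.2), the right-hand side equals $\max_{\lambda\in\Lambda^*}Q_\lambda(\xi)$. ■

We obtain a pair of classical optimality conditions that use the same multipliers and differ only in the strictness of the inequality.

**Corollary 3.1** *Let MPVC-LICQ hold at a feasible point $\bar x$ of problem* (1.1).

*If $\bar x$ is a local solution, then it is strongly stationary and*

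$$\max_{\lambda\in\Lambda^*}Q_\lambda(\xi)\ge0\quad\forall\,\xi\in C.\tag{3.5}$$

*If $\bar x$ is strongly stationary, then each of* (3.1) *and* (3.2) *is equivalent to strict inequality in* (3.5) *for all $\xi\in C\setminus\{0\}$.*

**Proof.** A local solution satisfying MPVC-LICQ is strongly stationary, and $q\ge0$ on $C_2$; see [9] or [13, Theorems 2.1, 3.1]. Theorem 3.2 with $\gamma=0$ now gives (3.5). Next, (3.2) implies (a) for some $\gamma>0$ by compactness, and hence the strict form of (3.5). The latter implies (3.1), which implies (3.2) by Theorem 3.1. ■

In Example 1.1, we may take $u^i=e^i$ and $v^i=e^{i+2}$. Then $c_1=c_2=3/\sqrt2$, and $\Lambda^*$ corresponds to $\lambda^{GH}=(0,0)$, $(3\sqrt2,0)$, $(0,3\sqrt2)$.

Unlike Theorem 3.1, the necessary condition (3.5) depends on the constraint qualification.

**Example 3.1** Let $n=m=3$, $f(x)=-x_1x_3$, $G(x)=(x_1,-1,-1)$, $H(x)=(x_2,x_2-x_1,x_3)$.

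Every feasible point has $x_1\le0$ and $x_3\ge0$, so $\bar x=0$ is a solution. The directions $(-1,1,1)$ and $(-1,0,1)$ verify piecewise MFCQ. We have $\mathcal M=\{0\}$ and $K=\{1\}$. For $t\ge0$ the direction $\xi=(1,1,t)$ belongs to $C$, and $Q_\lambda(\xi)=2(\lambda_1^{GH}-t)$ for all $\lambda\in\Lambda$. Hence no finite subset of $\Lambda$ can replace $\Lambda^*$ in (3.5).

We close the section with the cases in which a universal multiplier always exists. For $k=1$ and $\ell=0$, the result is an instance of the S-lemma.

**Proposition 3.1** *Under the assumptions of Theorem 3.2, suppose that either $k=0$, or $k=1$ and $\ell\le1$.*

*If* (a) *holds for some $\gamma\ge0$, then there exists $\lambda\in\Lambda$ such that $Q_\lambda(\xi)\ge\gamma\|\xi\|^2$ for all $\xi\in C$. In particular,* (3.2) *implies $N=1$.*

**Proof.** The case $k=0$ is contained in Theorem 3.2. Let $K=\{i\}$ and $\tilde q=q-\gamma\|\cdot\|^2$.

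The cone $\{\xi\in C\mid h_i(\xi)=0\}$ lies in $C_2$. As $\ell\le1$, it is either the subspace $S_0=\{\xi\in S\mid h_i(\xi)=0\}$ or a half-space in $S_0$. Since $\tilde q$ is even, $\tilde q\ge0$ on $S_0$. Consequently,

$$\begin{array}{ll}\text{minimize}&\tilde q(\xi)\\ \text{subject to}&\xi\in C,\quad h_i(\xi)=1,\quad g_i(\xi)\le0\end{array}$$

is a convex quadratic program on the affine set $v^i+S_0$. It is feasible, and its objective is nonnegative on the feasible set. By the Frank–Wolfe theorem [6], it has a solution. The constraints are linear, so the last one has a multiplier $2\nu\ge0$, and convexity gives

$$\tilde q(\xi)+2\nu g_i(\xi)\ge0\quad\text{for all }\xi\in C\text{ with }h_i(\xi)=1 .$$

By homogeneity, and since $\tilde q\ge0$ on $S_0$, we have $\tilde q+2\nu g_ih_i\ge0$ on $C$. Take $\lambda=\lambda(\bar\mu,\nu)$. ■

## 4 Sharpness of the Bounds

The idea behind the lower bounds is as follows. If a set of multipliers verifies a second-order condition, then its convex hull must meet certain convex sets, obtained by minimizing the Hessian over the variables $g_i$. We arrange for these sets to be so placed that points chosen one from each are always affinely independent.

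### 4.1 A Family of Quadratic Forms

In this subsection $k\ge1$ is an integer, and $g,h\in\mathbf R^k$ are independent variables. Put $p=h$ if $k\ge2$, and $p=(h,s_1,s_2)\in\mathbf R^3$ if $k=1$. For a linear map $p\mapsto b(p)\in\mathbf R^k$ and a quadratic form $a(p)$, define

$$\varphi(g,p)=\|g\|^2-2\langle g,b(p)\rangle+a(p),\qquad\psi(\nu,p)=a(p)-\|b(p)-\nu\circ h\|^2 .$$

Thus $\psi(\nu,p)$ is the minimum over $g$ of $\varphi(g,p)+2\langle\nu,g\circ h\rangle$.

**Lemma 4.1** *One can choose $a$, $b$, a number $\tau$, and vectors $p^0,\dots,p^k\ge0$ whose $h$-components are all positive, so that the following hold.*

(i) $\varphi(g,p)\ge0$ *whenever $p\ge0$ and $g\circ h\le0$.*

(ii) *For $i=1,\dots,k$, the maximum of $\psi(\cdot,p^i)$ over $\mathbf R^k_+$ is zero and is attained at a unique point $\nu^i$. The points $\nu^1,\dots,\nu^k$ are affinely independent, and $\sigma(\nu^i)=\tau$ for each $i$.*

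(iii) *If $\nu\ge0$ and $\psi(\nu,p^0)\ge0$, then $\sigma(\nu)<\tau$.*

**Proof.** For $k=1$, take

$$b=s_2,\qquad a=(h-s_1-s_2)^2,\qquad p^1=(1,0,1),\qquad p^0=(1,1,0),\qquad\tau=1 .$$

Let $p\ge0$ and $gh\le0$. If $h>0$, then $g\le0$ and each of the three terms of $\varphi$ is nonnegative. If $h=0$, then $\varphi=(g-s_2)^2+s_1^2+2s_1s_2\ge0$. This is (i). Assertions (ii) and (iii) follow from $\psi(\nu,p^1)=-(1-\nu)^2$ and $\psi(\nu,p^0)=-\nu^2$.

For $k\ge2$, take

$$b(h)=h-\frac{k+1}{k^2+k-1}\,\sigma(h)\mathbf 1,\qquad a(h)=\frac{k}{k+1}\Big(\|b(h)\|^2+\sigma(b(h))^2\Big).$$

Write $b=b(h)$ and $y=(b,-\sigma(b))\in\mathbf R^{k+1}$. The components of $y$ sum to zero, so at most $k$ of them are positive. Hence

$$k\|y_+\|^2\ge\sigma(y_+)^2=\sigma(y_-)^2\ge\|y_-\|^2,$$

and therefore

$$a(h)=\frac{k}{k+1}\|y\|^2\ge\|y_-\|^2\ge\|b_-\|^2.\tag{4.1}$$

Let $h\ge0$ and $g\circ h\le0$. For each $i$, either $g_i\le0$ or $h_i=0$, and in the second case $b_i\le0$. In both cases $g_i^2-2g_ib_i\ge-((b_i)_-)^2$. Summing over $i$ and using (4.1) gives (i).

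For $i=1,\dots,k$, let $p^i=(k+2)\mathbf 1-(k+1)e^i$. Then $\sigma(p^i)=k^2+k-1$, so that $b(p^i)=\mathbf 1-(k+1)e^i$ and $a(p^i)=k^2$. Thus

$$\psi(\nu,p^i)=k^2-(k+\nu_i)^2-\sum_{j\ne i}\big(1-(k+2)\nu_j\big)^2 .$$

This gives (ii), with $\nu^i=(\mathbf 1-e^i)/(k+2)$ and $\tau=(k-1)/(k+2)$.

Finally, let $p^0=(k^2+k-1)\mathbf 1$. Then $b(p^0)=-\mathbf 1$ and $a(p^0)=k^2$. If $\psi(\nu,p^0)\ge0$, then $\|\mathbf 1+(k^2+k-1)\nu\|\le k$. By the Cauchy–Schwarz inequality,

$$\sigma(\nu)\le\frac{k\sqrt k-k}{k^2+k-1}=\frac{k(k-1)}{(\sqrt k+1)(k^2+k-1)}<\tau,$$

because $\sqrt k+1>2$ and $2(k^2+k-1)\ge k(k+2)$. ■

To treat nonunique MPVC-multipliers as well, fix an integer $r\ge1$. Let $\Delta=\{\theta\in\mathbf R^r_+\mid\sigma(\theta)=1\}$, and for $w\in\mathbf R^r$ and $\theta\in\Delta$ put

$$\rho(w,\theta)=\sum_{j=1}^r\theta_jw_j^2+\sigma(w)^2-2\|w\|^2 .$$

If $r=1$, this function is identically zero. In general,

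$$\rho(e^j,\theta)=\theta_j-1,\qquad\max_{j}\rho(w,e^j)\ge0\quad\forall\,w\ge0.\tag{4.2}$$

For the inequality, let $w_j$ be a largest component of $w$. Then $\rho(w,e^j)\ge2w_j\sum_{i\ne j}w_i-\sum_{i\ne j}w_i^2\ge0$.

**Lemma 4.2** *For $\varphi$ as in Lemma 4.1, there exists $\eta>0$ with the following property. For every nonempty set of fewer than $k+r$ pairs $(\nu,\theta)\in\mathbf R^k_+\times\Delta$, there is $\zeta=(g,p,w)$ with $p\ge0$, $p\ne0$, $w\ge0$ such that*

$$\varphi(g,p)+2\langle\nu,g\circ h\rangle+\rho(w,\theta)\le-\eta\|\zeta\|^2\tag{4.3}$$

*for all pairs in this set.*

**Proof.** Let $T$ consist of the following $k+r$ values of $(p,w)$:

$$(p^i,e^1),\ i=1,\dots,k,\qquad(p^1,e^j),\ j=2,\dots,r,\qquad(p^0,0).$$

For $(p,w)\in T$ and $\delta\ge0$, define

$$Y_\delta(p,w)=\{(\nu,\theta)\in\mathbf R^k_+\times\Delta\mid\psi(\nu,p)+\rho(w,\theta)\ge-\delta\}.$$

These sets are compact, since $h>0$. By Lemma 4.1 (ii) and (4.2), $Y_0(p^i,e^j)=\{(\nu^i,e^j)\}$ for $i\ge1$. The $k+r-1$ points of this kind arising from $T$ are affinely independent and lie in the hyperplane $\sigma(\nu)=\tau$. By Lemma 4.1 (iii), $Y_0(p^0,0)$ does not meet this hyperplane. Hence any $k+r$ points, chosen one from each $Y_0(p,w)$ with $(p,w)\in T$, are affinely independent.

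The same is true for the sets $Y_\delta(p,w)$ with some $\delta>0$. Indeed, otherwise we could let $\delta\to0$ and pass to a convergent subsequence of affinely dependent choices. Its limit would be an affinely dependent choice from the sets $Y_0(p,w)$.

Fix such a $\delta$. Take $R>0$ bounding both $a(p)$ and $\|p\|^2+\|w\|^2$ on $T$, and put $\eta=\delta/(2(\delta+R))$.

Let $\Pi$ be the convex hull of the given pairs. Its dimension is at most $k+r-2$, so it does not contain $k+r$ affinely independent points. Therefore $\Pi\cap Y_\delta(p,w)=\emptyset$ for some $(p,w)\in T$. Let $(\nu^*,\theta^*)$ maximize $\psi(\nu,p)+\rho(w,\theta)$ over $\Pi$, and set $g=b(p)-\nu^*\circ h$.

The left-hand side of (4.3) is affine in $(\nu,\theta)$. At $(\nu^*,\theta^*)$ it has the same value and the same gradient as the function just maximized. By the first-order optimality condition on the convex set $\Pi$, it is bounded above on $\Pi$ by its value at $(\nu^*,\theta^*)$, which is

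$$V=a(p)-\|g\|^2+\rho(w,\theta^*).$$

We have $V<-\delta$ by the choice of $(p,w)$, and $V\le R-\|g\|^2$ because $\rho(w,\theta^*)\le0$. It follows that

$$V\le-(1-\eta)\delta+\eta(R-\|g\|^2)=-\delta/2-\eta\|g\|^2\le-\eta(R+\|g\|^2)\le-\eta\|\zeta\|^2 .\qquad■$$

### 4.2 Sharpness under MPVC-LICQ

For a symmetric $n\times n$ matrix $A$, let

$$f_A(x)=f(x)+\tfrac12\langle A(x-\bar x),x-\bar x\rangle .$$

Replacing $f$ by $f_A$ leaves $\Lambda$, $\mathcal M$, $C$, $C_2$, $k$ and $\ell$ unchanged. The next theorem covers exactly the cases not covered by Proposition 3.1.

**Theorem 4.1** *Let $\bar x$ be a strongly stationary point of problem* (1.1) *satisfying MPVC-LICQ. Suppose that either $k\ge2$, or $k=1$ and $\ell\ge2$.*

*Then there is a nonempty open set of symmetric matrices $A$ for which the problem with objective function $f_A$ has the following properties:*

(i) $q(\xi)>0$ *for all $\xi\in C_2\setminus\{0\}$, so that $\bar x$ is a strict local solution;*

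(ii) *for any $\lambda^1,\dots,\lambda^k\in\Lambda$ there exists $\xi\in C$ such that $Q_{\lambda^j}(\xi)<0$ for all $j=1,\dots,k$.*

*In particular, $N_2=1$, $N=k+1$, and no set of $k$ multipliers can replace $\Lambda^*$ in* (3.5).

**Proof.** Let $g=g_K(\xi)$ and $h=h_K(\xi)$. Form $p$ as in Section 4.1, using $s_1(\xi)$ and $s_2(\xi)$ if $k=1$. The forms in (2.6), together with $g_K$, are linearly independent on $S$. So we can complete $(g,p)$ to linear coordinates $(g,p,z)$ on $S$, with all the unused forms $s_j$ among the components of $z$.

Take $\eta$ from Lemma 4.2 with $r=1$, and put $E(\xi)=\|g\|^2+\|p\|^2+\|z\|^2$. As $A$ varies, the form $q$ of the modified problem runs through all quadratic forms on $\mathbf R^n$. Hence the set of those $A$ for which

$$\varphi(g,p)<q(\xi)<\varphi(g,p)+\eta E(\xi)\quad\forall\,\xi\in S\setminus\{0\}\tag{4.4}$$

is nonempty. It is open by compactness of the unit sphere in $S$. Fix $A$ in this set.

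The left inequality in (4.4) and Lemma 4.1 (i) give (i). To prove (ii), take the $k$ vectors $\nu$ associated by Lemma 2.1 with $\lambda^1,\dots,\lambda^k$. Lemma 4.2 provides $(g,p)$ with $p\ge0$, $p\ne0$ such that

$$\varphi(g,p)+2\langle\nu,g\circ h\rangle\le-\eta(\|g\|^2+\|p\|^2)$$

for each of them. By (2.6), the vector $\xi$ with coordinates $(g,p,0)$ lies in $C$. By (2.2) and the right inequality in (4.4), $Q_{\lambda^j}(\xi)<0$ for all $j$.

Finally, (i) means that $N_2=1$, (ii) gives $N\ge k+1$, and Theorem 3.1 gives $N\le k+1$. ■

For each $k\ge2$, the theorem applies to $n=2k$, $m=k$, $G(x)=(x_1,\dots,x_k)$, $H(x)=(x_{k+1},\dots,x_{2k})$, $f\equiv0$ and $\bar x=0$. So the bound $k+1$ is attained already with these constraints and a quadratic objective function.

Together with Proposition 3.1, the theorem also settles the exact scope of the conjecture in [13] under MPVC-LICQ. For given constraints and given $f'(\bar x)$, a universal MPVC-multiplier yields a universal Lagrange multiplier for all Hessians of $f$ if and only if $k=0$, or $k=1$ and $\ell\le1$.

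**Remark 4.1** Write the constraints of (1.1) as $\Phi(x)\le0$, and consider the usual augmented Lagrangian (see, e.g., [5])

$$L_c(x,\lambda)=f(x)+\frac1{2c}\Big(\|(\lambda+c\Phi(x))_+\|^2-\|\lambda\|^2\Big),\qquad c>0 .$$

Let $\lambda\in\Lambda$ and $\xi\in C$. Along $\bar x+t\xi$, as $t\to0+$, we have $\Phi_j=O(t^2)$ if $\lambda_j>0$, and $(\Phi_j)_+=O(t^2)$ otherwise. Hence

$$L_c(\bar x+t\xi,\lambda)=f(\bar x)+\tfrac12t^2Q_\lambda(\xi)+o(t^2).$$

In Example 1.1 and in the problems of Theorem 4.1, $\bar x$ is therefore not a local minimizer of $L_c(\cdot,\lambda)$ for any $\lambda\in\Lambda$ and any $c>0$, although MPVC-LICQ and quadratic growth hold.

### 4.3 Sharpness in the General Case

It remains to show that Theorem 3.1 lists all the restrictions on $N_2$, $N$ and $k$.

**Theorem 4.2** *Let $r\ge1$ and $0\le\kappa\le\bar k$ be integers.*

*Then there is a problem* (1.1)*, with $f$, $G$ and $H$ polynomial of degree at most two, that has a strongly stationary point at which piecewise MFCQ holds and*

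$$N_2=r,\qquad N=r+\kappa,\qquad k=\bar k .$$

**Proof.** Suppose first that $\bar k=\kappa\ge1$. Take $\varphi$ and $\eta$ from Section 4.1, with $\kappa$ in place of $k$. The variables are $x=(\zeta,y)$, where $\zeta=(g,p,w)$ and $y\in\mathbf R$. Let

$$f(x)=y+\tfrac12\varphi(g,p)+\tfrac\eta4\|\zeta\|^2 .$$

Impose the vanishing constraints with $(G_i,H_i)=(g_i,h_i)$, $i=1,\dots,\kappa$. Add, as pairs with $G_i\equiv-1$, the ordinary constraints

$$w_j\ge0,\qquad y-\tfrac12\rho(w,e^j)\ge0,\qquad j=1,\dots,r,$$

and also $s_1\ge0$, $s_2\ge0$ if $\kappa=1$. Let $\bar x=0$.

For any partition $(I_1,I_2)$ of $I_{00}$, the equality constraints of the corresponding system are distinct coordinate functions. The direction with $g=-\mathbf 1$, $h_{I_2}=0$ and all other coordinates equal to $1$ verifies MFCQ. Thus piecewise MFCQ holds.

The components of an MPVC-multiplier corresponding to the $r$ constraints that involve $y$ form an arbitrary vector $\theta\in\Delta$, and all its other components are zero. Hence $\bar x$ is strongly stationary and $k=\kappa$. The critical cone is $C=\{(\zeta,0)\mid p\ge0,\ w\ge0\}$, and on it

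$$q_\mu=\varphi(g,p)+\rho(w,\theta)+\tfrac\eta2\|\zeta\|^2 .$$

By Lemma 4.1 (i) and (4.2), the multipliers with $\theta=e^1,\dots,e^r$ suffice in (3.2). So $N_2\le r$. By Lemmas 2.1 and 4.2, $N\ge r+\kappa$. Since $N\le N_2+\kappa$ by Theorem 3.1, both inequalities are equalities.

If $\bar k=\kappa=0$, use the same problem without $g$, $p$ and $\varphi$, and with $\eta=1$. As before, $N_2\le r$. At $w=e^j$ we have $q_\mu=\theta_j-1/2$, and no $\theta\in\Delta$ has two components greater than $1/2$. Hence $N_2=r$, and $N=r$ by Theorem 3.1.

Finally, let $\bar k>\kappa$. To the problem constructed for $\kappa$, add new variables $x',x''\in\mathbf R^{\bar k-\kappa}$, vanishing constraints with $(G_i,H_i)=(x_i',x_i'')$, and the term $\|x'\|^2+\|x''\|^2$ in the objective function. Piecewise MFCQ is preserved, and the new components of all MPVC-multipliers are zero. Thus $k=\bar k$. Multipliers that verify (3.1) or (3.2) for the old problem still do so after extension by zeros. Conversely, restricting to directions with $x'=x''=0$ shows that fewer multipliers cannot suffice. So $N$ and $N_2$ are unchanged. ■
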